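# Absorbing profiles of (limited) forward looking players: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Mengel (2008), agents play a two-player game for $T$ rounds, condition beliefs on the last $h\ge1$ rounds, sample $\rho$ out of $m$ remembered observations, and plan $k\ge2$ rounds ahead. Her main result characterizes the profiles that can be played almost all the time in an absorbing set, as $T$ grows, by a Nash condition and a local efficiency condition. We show that both directions of this result are false as stated, and give a short proof of a corrected version. Let $N$ be the largest number of actions of a player. If $\rho$ is large and $m>N(\rho-1)$, a profile can be sustained exactly when each player either earns more than her pure minmax payoff or plays a strict best reply. Sufficiency does not require $m>N(\rho-1)$. In games without payoff ties it gives the whole "if" half of the original result, with the efficiency hypothesis removed. We also show that, from some initial states, play in an acyclic game never settles on one profile.

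Keywords: Learning, Limited Foresight, Absorbing Sets, Folk Theorem.
JEL-Classification: C72, C73.

# 1 Introduction

People who meet repeatedly learn from experience, and they also think a few steps ahead. Mengel (2008) combines the two by adding history-dependent beliefs and a short planning horizon to the adaptive play of Young (1993). The central question for her model is which outcomes can persist. Her Proposition 1 answers that they are the Nash equilibria satisfying a mild condition, together with the individually rational profiles that are "locally efficient". The argument runs through four lemmas, a reduction to $2\times2$ subgames and a variant of the curb sets of Basu and Weibull (1991).

In this paper we look for a simpler argument. The proposition cannot be proved as printed, because it is false. Its "only if" half fails in a $2\times2$ game of identical interests. Its "if" half fails in some games with payoff ties. We therefore prove a corrected statement, and deduce from it the "if" half for all games without ties.[^1]

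The proof rests on one comparison. An agent who is tempted to deviate can do so today, or plan to do so tomorrow. She collects the gain from deviating either way. Waiting gives her one more round of the current profile and pushes one round of punishment beyond her horizon. So she waits if the current profile pays more than the punishment, however large the temptation. Tomorrow the horizon has moved and she waits again. Read in one direction this gives sufficiency, and read in the other it gives necessity.

We find that, when samples are large and memory is long relative to the sample, a profile can persist if and only if each player earns more than her pure minmax payoff or plays a strict best reply. Efficiency plays no role. For shorter memories the condition remains sufficient, and it is necessary once the pure minmax is replaced by the mixed one.

The closest work is that of Mengel herself, and we take two devices from it: choosing beliefs freely at histories that are never visited, and counting the observations that final rounds leave in memory. Our comparison extends her calculation for the Prisoner's Dilemma with $k=2$, in which the temptation payoff cancels. Her proof of individual rationality also argues recursively along the horizon. Drawing a convenient sample with positive probability is Young's (1993) technique.

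Permanent punishments and minmax threats come from the folk theorems of Friedman (1971) and Fudenberg and Maskin (1986). Beliefs that survive because they are never tested are the subject of Fudenberg and Levine (1993). Perpetual postponement is familiar from Akerlof (1991) and O'Donoghue and Rabin (1999). Jehiel (1995, 2001) and Heller (2015) study limited foresight in equilibrium and evolutionary models. Vanderschraaf and Skyrms (2003) show that history-dependent learning can lead to taking turns, which is the idea behind our example on convergence.

Section 2 recalls the model. Section 3 contains the characterization and the counterexamples. Section 4 varies the assumptions on memory, and Section 5 concludes. All proofs are in the Appendix, and none relies on an outside result.

[^1]: All references are to the November 2008 text. We have not checked the statements in the journal version (Mengel, 2014) and make no claim about them. We know of no other proof or correction.

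# 2 The Model

**The Game:** There are two finite classes of agents, one for each role $i=1,2$. Every $T$ periods some agents are drawn from each class and paired. Each pair plays $T$ rounds of a stage game, which we call an *interaction*. Role $i$ has a finite action set $A_i$ with at least two elements, and payoffs $\pi^i(x,b)$, where $x$ is her own action and $b$ the opponent's. Put $N=\max\{|A_1|,|A_2|\}$. The pure and mixed minmax payoffs are

$$v_i=\min_{b\in A_{-i}}\max_{x\in A_i}\pi^i(x,b),\qquad w_i=\min_{q\in\Delta(A_{-i})}\max_{x\in A_i}\pi^i(x,q)\le v_i .$$

A profile $a^*$ is *individually rational* if $\pi^i(a^*)\ge v_i$ for both $i$.

**Foresight and Histories:** Throughout, $h\ge1$, $k\ge2$ and $h,k<T/2$. The *history* in round $t$ is the list of the last $\min\{h,t-1\}$ profiles played in the current interaction. The *horizon* in round $t$ is $j=\min\{k,T-t+1\}$.

**Beliefs:** For each history $H$ an agent keeps a *record* of the last $m$ actions that her opponents chose at $H$. In each round she draws $\rho\le m$ entries from each record, without replacement, and every such draw has positive probability. The frequencies in the sample for $H$ are her belief $\mu(\cdot\mid H)$.

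**Action Choice:** A *plan* is a sequence $(x_1,\dots,x_j)$ of own actions. Its *value* is

$$\mathbb E\sum_{s=1}^{j}\pi^i(x_s,b_s),$$

where $H_1$ is the current history, $b_s$ has distribution $\mu(\cdot\mid H_s)$, and $H_{s+1}$ is $H_s$ updated by $(x_s,b_s)$. The agent plays the first action of a plan of maximal value, and plans afresh in the next round. As in Mengel's definition of the transition matrices, every optimal action has positive probability.

**State:** A state lists all records, the current pairs, their histories and the round number. As in Mengel's state space, a record may be any list of $m$ actions. A nonempty set of states is *absorbing* if the process cannot leave it.

**Definition** Fix $h,k,m,\rho$. A profile $a^*$ is *pure absorbing* if for every large $T$ there is an absorbing set such that, on every possible path in it, each interaction has at most $f(T)$ rounds in which $a^*$ is not played, where $f(T)/T\to0$.

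This spells out Mengel's requirement that $a^*$ be played almost all the time. Requiring $f$ to be bounded would change nothing below, since all our constructions have $f\le1$.

# 3 Results

We first record the statements under discussion. In Mengel's terminology, a profile $a^*$ satisfies *C1* if for each $i$ and each $x\ne a_i^*$ there is $b$ with $\pi^i(x,b)<\pi^i(a^*)$. It is *locally efficient* if

1. each unilateral deviation lowers the payoff of at least one player, and
2. it is Pareto efficient within some set of profiles that is closed under best replies to beliefs giving $a^*$ high enough probability. The whole game always counts as such a set.

Her *sample bound* is

$$\rho^{-1}\lceil m/T\rceil\le\eta, \tag{1}$$

for a constant $\eta\in(0,1)$ that may depend on the game, $h$ and $k$. For fixed $m$ and $T\ge m$ it says that $\rho\ge1/\eta$. Her Propositions 1 and 2 then assert the following.

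**(M1)** *The pure absorbing profiles are exactly (i) the Nash equilibria satisfying C1 and (ii) under the sample bound, the individually rational and locally efficient profiles.*

**(M2)** *In an acyclic game (one whose best reply graph has no directed cycle) with $m$ large enough, the process almost surely reaches an absorbing set in which one profile is played almost all the time.*

## 3.1 Absorbing States

Fix a profile $a^*$ and write $u_i=\pi^i(a^*)$. Call a history *clean* if it contains no profile other than $a^*$. The empty history is clean. Let $H^*$ be the clean history of length $h$. One condition replaces both cases of (M1).

**Definition (DC)** The profile $a^*$ satisfies the *deterrence condition* if, for each $i$, either $u_i>v_i$ or $a_i^*$ is the only best reply to $a^*_{-i}$.

The first lemma says that an agent who has nothing to lose has no reason to wait.

**Lemma 1** *Suppose $a_i^*$ is not the only best reply to $a^*_{-i}$. Consider an agent in role $i$ at history $H^*$ with $\mu(a^*_{-i}\mid H^*)=1$. Assume that either $u_i\le w_i$, or $u_i\le v_i$ and all her beliefs are point masses. Then, for every horizon, some optimal plan starts with an action other than $a_i^*$.*

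**Proof.** Appendix. ■

The second lemma says that under DC suitable beliefs keep her at $a_i^*$, provided there is a tomorrow.

**Lemma 2** *There is $\varepsilon\in(0,1)$, depending only on the stage game and $k$, with the following property. If $a^*$ satisfies DC, each role $i$ has a threat $p_i\in A_{-i}$ such that, whenever an agent's beliefs put*

- *probability at least $1-\varepsilon$ on $a^*_{-i}$ at every clean history, and*
- *probability one on $p_i$ at every other history,*

*all her optimal plans at a clean history with horizon $2\le j\le k$ start with $a_i^*$.*

**Proof.** Appendix. ■

From now on $\eta=\varepsilon/2$. The two lemmas give our main result.

**Proposition 1** *Assume $h\ge1$ and $k\ge2$.*

*(a) If $a^*$ satisfies DC and (1) holds, there is an absorbing set in which $a^*$ is played in rounds $1,\dots,T-1$ of every interaction. For a strict Nash equilibrium, (1) is not needed.*

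*(b) If $m>N(\rho-1)$, every pure absorbing profile satisfies DC. For arbitrary $m\ge\rho$, every pure absorbing profile satisfies DC with $w_i$ in place of $v_i$.*

*In particular, if $\rho\ge1/\eta$ and $m>N(\rho-1)$, a profile is pure absorbing if and only if it satisfies DC. If $v_i=w_i$ for both players, this equivalence holds for all $m\ge\rho\ge1/\eta$.*

**Proof.** Appendix. ■

In the Prisoner's Dilemma, for example, both minmax values equal the payoff from mutual defection. For $m\ge\rho\ge1/\eta$ the pure absorbing profiles are therefore mutual cooperation and mutual defection, in agreement with Mengel's analysis of that game.

Say that a game has *no ties* if no player gets the same payoff at two different profiles. In such games the result is a folk theorem.

**Corollary 1** *In a game with no ties, DC is equivalent to individual rationality. Every Nash equilibrium is pure absorbing for all $m\ge\rho$, and every individually rational profile is pure absorbing under the sample bound. Thus the "if" half of (M1) holds, with or without local efficiency.*

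**Proof.** Appendix. ■

## 3.2 Counterexamples in $2\times2$ Games

The remaining parts of (M1) cannot be recovered, and neither can (M2). We use four games, with player 1 choosing the row.

$$
\Gamma_1:\ \begin{array}{c|cc} & L & R\\ \hline U & 3,3 & 2,2\\ D & 4,4 & 0,0\end{array}
\qquad
\Gamma_2:\ \begin{array}{c|cc} & L & R\\ \hline U & 1,1 & 1,0\\ D & 1,1 & 0,0\end{array}
$$

$$
\Gamma_3:\ \begin{array}{c|cc} & L & R\\ \hline U & 1,2 & 0,3\\ D & 2,0 & 1,1\end{array}
\qquad
\Gamma_4:\ \begin{array}{c|cc} & L & R\\ \hline U & 1,1 & 0,0\\ D & 0,0 & 1,1\end{array}
$$

### 3.2.1 Efficiency

**Claim 1** *In $\Gamma_1$ the profile $(U,L)$ is pure absorbing for all $m\ge\rho\ge1/\eta$. It is neither a Nash equilibrium nor locally efficient.*

**Proof.** Appendix. ■

This refutes the "only if" half of (M1) in a game with no ties. The step that fails is Lemma 2 of Mengel (2008). A deviation may benefit both players and still be feared, because nothing ties the beliefs that follow it to the opponent's interests.

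### 3.2.2 Payoff Ties

**Claim 2** *In $\Gamma_2$ the profile $(U,L)$ is a Nash equilibrium satisfying C1. In $\Gamma_3$ it is individually rational and locally efficient. In neither game is it pure absorbing, for any $m\ge\rho$.*

**Proof.** Appendix. ■

Both cases of the "if" half thus need a restriction on ties. Condition C1 provides a punishment for each deviating action, but an agent who expects that punishment can switch to another action and escape it.

### 3.2.3 Convergence

**Claim 3** *The game $\Gamma_4$ is acyclic. For all $m\ge\rho$ it has an absorbing set in which every interaction alternates between $(U,L)$ and $(D,R)$.*

**Proof.** Appendix. ■

Started in this set, the process never settles on one profile, however large $m$ is. So (M2), which Mengel asserts for every initial state, is false.

# 4 Extensions

## 4.1 Empty Initial Memory

One might suspect that Claim 1 depends on planting pessimistic records that learning would never produce. Mengel's footnote 9 also allows incomplete records. An agent with fewer than $\rho$ observations of a history uses all of them, and an agent with none uses a default belief with full support. The counterexample survives under this convention.

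**Claim 4** *In $\Gamma_1$ let $(h,k)=(1,2)$, let all records start empty and let the default belief be uniform. For all $m\ge\rho$, every interaction consists of $T-1$ rounds of $(U,L)$ followed by one round of $(D,L)$.*

**Proof.** Appendix. ■

## 4.2 Complete Sampling

The inequality $m>N(\rho-1)$ lets an agent draw a constant sample from every record. Without it, a record can hold a mixed threat in place. Consider

$$
\Gamma_5:\ \begin{array}{c|ccc} & L & C & R\\ \hline U & 3,1 & 4,0 & 0,0\\ D & 4,1 & 0,0 & 4,0\end{array}
$$

**Claim 5** *If $m=\rho$ is even, $(U,L)$ is pure absorbing in $\Gamma_5$, although player 1 earns $3<4=v_1$.*

**Proof.** Appendix. ■

The restriction on $m$ in Proposition 1(b) therefore cannot simply be dropped. The same example shows that Lemma 1 of Mengel (2008), which asserts that pure absorbing profiles are individually rational, needs a restriction too.

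# 5 Conclusions

With large samples and $m>N(\rho-1)$, the profiles that can persist are those at which each player beats her pure minmax payoff or plays a strict best reply. Both directions follow from comparing a deviation with the same deviation made later.

We have not obtained an exact characterization for small samples. For $m\le N(\rho-1)$, our conditions leave a gap between the mixed and pure minmax payoffs. Nor have we examined Mengel's results on stochastic stability. Since Claim 3 exhibits absorbing sets with no predominant profile, those results deserve a separate study.

# References

[1] Akerlof, G. (1991), "Procrastination and Obedience", American Economic Review 81(2), 1-19.

[2] Basu, K. and J. Weibull (1991), "Strategy Subsets Closed Under Rational Behavior", Economics Letters 36, 141-146.

[3] Friedman, J. (1971), "A Non-cooperative Equilibrium for Supergames", Review of Economic Studies 38, 1-12.

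[4] Fudenberg, D. and D. Levine (1993), "Self-Confirming Equilibrium", Econometrica 61, 523-545.

[5] Fudenberg, D. and E. Maskin (1986), "The Folk Theorem in Repeated Games with Discounting or with Incomplete Information", Econometrica 54, 533-554.

[6] Heller, Y. (2015), "Three Steps Ahead", Theoretical Economics 10, 203-241.

[7] Jehiel, P. (1995), "Limited Horizon Forecast in Repeated Alternate Games", Journal of Economic Theory 67, 497-519.

[8] Jehiel, P. (2001), "Limited Foresight May Force Cooperation", Review of Economic Studies 68, 369-391.

[9] Mengel, F. (2008), "Learning by (Limited) Forward Looking Players", METEOR Research Memorandum 053, Maastricht University.

[10] Mengel, F. (2014), "Learning by (Limited) Forward Looking Players", Journal of Economic Behavior and Organization 108, 59-77.

[11] O'Donoghue, T. and M. Rabin (1999), "Doing It Now or Later", American Economic Review 89, 103-124.

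[12] Vanderschraaf, P. and B. Skyrms (2003), "Learning to Take Turns", Erkenntnis 59, 311-348.

[13] Young, H. P. (1993), "The Evolution of Conventions", Econometrica 61, 57-84.

# A Appendix: Proofs

**Proof of Lemma 1**

Hold the beliefs fixed and let $W_j$ be the maximal value of a plan of length $j$ at $H^*$. We use induction on $j$. For $j=1$ the claim is the hypothesis on best replies.

For $j\ge2$, take an optimal plan of length $j-1$ that does not start with $a_i^*$. It determines the distribution of the opponent's action in the $j$-th round. Append a best reply to that distribution. The added round yields at least $w_i$, and at least $v_i$ if all beliefs are point masses. In either case it yields at least $u_i$, so the extended plan is worth at least $W_{j-1}+u_i$.

A plan that starts with $a_i^*$ earns $u_i$ and leaves the history at $H^*$, so it is worth at most $u_i+W_{j-1}$. No such plan beats the extended one, and the claim follows. ■

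**Proof of Lemma 2**

Let $\gamma$ and $r$ be the smallest and largest positive differences between two payoffs of the same player. (If there are none, no profile satisfies DC.) Put $\varepsilon=\gamma/(3k^2r)$. Suppose first that beliefs at clean histories put probability one on $a^*_{-i}$.

If $a_i^*$ is the only best reply to $a^*_{-i}$, take $p_i=a^*_{-i}$. The agent expects $a^*_{-i}$ whatever she does. The constant plan $a_i^*$ therefore beats every plan with a different first action by at least $\gamma$.

Otherwise $u_i>v_i$. Take $p_i$ with $\max_x\pi^i(x,p_i)=v_i$, and put $d_i=\max_x\pi^i(x,a^*_{-i})$. Since $d_i\ge u_i>v_i$, we have $p_i\ne a^*_{-i}$. After a first action other than $a_i^*$ the history is not clean. The agent then expects $p_i$, which again produces a history that is not clean, and so on. Such a plan is worth at most

$$d_i+(j-1)v_i .$$

Playing $a_i^*$ for $j-1$ rounds and then a best reply is worth

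$$(j-1)u_i+d_i ,$$

which is larger by at least $\gamma$.

Now let beliefs at clean histories put probability at least $1-\varepsilon$ on $a^*_{-i}$. The path that a plan generated before still has probability at least $1-k\varepsilon$, and total payoffs on two paths differ by at most $kr$. So each value changes by at most $k^2r\varepsilon=\gamma/3$, and the strict comparisons survive. ■

**Proof of Proposition 1**

(a) Start at the beginning of an interaction. For each agent in role $i$, fill the records of clean histories with $a^*_{-i}$ and all other records with $p_i$. The set of states reachable from here is absorbing. We show by induction on time that $a^*$ is played in every round $t<T$.

Suppose this has held so far. The outcome of round $T$ never enters a history, so only clean histories have occurred and the other records are unchanged. An entry other than $a^*_{-i}$ can have been written only in a round $T$, and hence only to the record of $H^*$. Each of the agent's interactions writes $T-h>T/2$ entries to that record, so it holds at most

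$$\lceil m/(T-h)\rceil\le2\lceil m/T\rceil$$

such entries. By (1), they make up at most a fraction $2\eta=\varepsilon$ of any sample. In a round $t<T$ the horizon is at least 2, so by Lemma 2 both players choose their part of $a^*$.

For a strict Nash equilibrium, fill every record with $a^*_{-i}$. Then $a_i^*$ is the only optimal action in every round, including the last, and no record ever changes.

(b) Suppose the relevant condition fails for role $i$. Then $a_i^*$ is not the only best reply to $a^*_{-i}$, and either $u_i\le w_i$, or $u_i\le v_i$ and $m>N(\rho-1)$. In the latter case every record contains some action at least $\rho$ times, so with positive probability all the agent's beliefs are point masses.

After $h+m$ consecutive rounds of $a^*$ within an interaction, the history is $H^*$ and the agent's record of $H^*$ contains only $a^*_{-i}$. By Lemma 1 she deviates in the next round, if there is one, with positive probability. Every absorbing set therefore contains a path on which some interaction never has $h+m+1$ consecutive rounds of $a^*$. That interaction misses $a^*$ at least $\lfloor T/(h+m+1)\rfloor$ times, so $a^*$ is not pure absorbing.

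The final assertions follow from (a) and (b), since $\rho\ge1/\eta$ gives (1) for all $T\ge m$. ■

**Proof of Corollary 1**

A best reply earns at least $v_i$, so DC implies individual rationality. Conversely, let $a^*$ be individually rational and suppose $u_i=v_i$. Write $v_i=\pi^i(x,b)$ with $x$ a best reply to $b$. As there are no ties, $(x,b)=(a_i^*,a^*_{-i})$ and $x$ is the only best reply. So DC holds. Without ties every Nash equilibrium is strict, and Proposition 1(a) gives the rest. ■

**Proof of Claim 1**

At $(U,L)$ we have $u_1=3>2=v_1$, and $L$ is the only best reply to $U$. So DC holds and Proposition 1(a) applies. The deviation to $D$ raises both payoffs. Hence $(U,L)$ is not a Nash equilibrium, and it violates the first requirement of local efficiency. ■

**Proof of Claim 2**

In $\Gamma_2$ both players get their highest payoff at $(U,L)$, and each deviating action earns 0 against some action of the opponent. So $(U,L)$ is a Nash equilibrium satisfying C1.

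In $\Gamma_3$ we have $v_1=v_2=1$, so $(U,L)$ is individually rational. It is Pareto efficient in the whole game, and each unilateral deviation hurts the other player. So it is locally efficient.

In both games $u_1=1=w_1$, and $D$ is a best reply to $L$. By Proposition 1(b), $(U,L)$ is not pure absorbing. ■

**Proof of Claim 3**

Every edge of the best reply graph leads from a profile with payoff 0 to one with payoff 1, so the game is acyclic.

Prescribe $(D,R)$ at histories ending in $(U,L)$, and $(U,L)$ at all other histories. Fill each record with the opponent's prescribed action, and start at the beginning of an interaction. Following the prescription is worth $j$, while a plan with a different first action is worth at most $j-1$. So both players follow it and no record changes. The states reachable from this start form the required set. ■

**Proof of Claim 4**

Suppose play has followed the stated pattern so far. Only the empty history and $(U,L)$ have occurred, so beliefs at all other histories are uniform. Player 1 has observed only $L$.

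Player 2 chooses the dominant action $L$ in round $T$. In earlier rounds the plan $(L,L)$ is worth at least 6, while a plan starting with $R$ is worth at most $2+3.5$. So she chooses $L$ there too.

In the first two rounds of her first interaction, player 1 has uniform beliefs at the current history and at every history that can follow it. She chooses $U$, which earns 2.5 against 2 for $D$. From then on she expects $L$ at both clean histories. In a round $t<T$ the plan $(U,D)$ is worth $3+4$, while a plan starting with $D$ is worth at most $4+2.5$, so she chooses $U$. In round $T$ she chooses $D$. ■

**Proof of Claim 5**

Player 2's payoff depends only on her own action, so she always chooses $L$. Start at the beginning of an interaction. For agents in role 1, fill the records of clean histories with $L$, and every other record with $m/2$ copies each of $C$ and $R$.

Since $\rho=m$, at a history that is not clean such an agent expects a payoff of 2 from either action, and expects the next history not to be clean either. At a clean history with horizon $j\ge2$, a plan starting with $D$ is therefore worth $4+2(j-1)$. The plan $(U,\dots,U,D)$ is worth $3(j-1)+4$, which is more. So she chooses $U$ in every round $t<T$. Only clean histories occur and her records never change. The states reachable from this start form the required absorbing set. ■
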